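\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Spaces of walks as weighted cubes and their Lipschitz classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify up to bi-Lipschitz equivalence the spaces of walks on finite graphs with the metric $\sum_i\tau_i d(w(i),w'(i))$, for all nonincreasing summable weights satisfying $\tau_{i+\lceil\log i\rceil}\ge c\,\tau_i$. Each such space is equivalent to a weighted Hamming cube, and the graph enters only through its spectral radius. Among log-convex weights, this decay condition is also necessary for the spectral radius to determine the space. The main step is a finite theorem: the walks of a given length can be numbered by consecutive integers so that their distance is comparable to the Hamming distance of the binary expansions, with constants independent of the length. In particular, $\{0,1,2\}^n$ embeds with bounded distortion into the Boolean cube of the least possible dimension, $\lceil n\log_2 3\rceil$.
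\end{abstract}

\end{frontmatter}

\section{Introduction}

Arnau, Gonz\'alez Cort\'es, S\'anchez P\'erez and Sanjuan \cite{AGSS} endowed the set $W(G)$ of infinite walks on a graph $G$ with the metric
$$
d_\tau(w,w')=\sum_{i=1}^\infty\tau_i\,d\big(w(i),w'(i)\big),
$$
and proposed it as a setting for Lipschitz duality and regression. The Lipschitz functions on this space depend only on its bi-Lipschitz class. It is therefore basic to know what this class is, and how much of the graph it retains.

For geometric weights, the question belongs to the theory of self-similar Cantor sets, and the answer is arithmetic. The symbolic spaces on two and on three letters are never equivalent \cite{CP,FM}. Xi and Xiong showed that an integer spectral radius determines the class \cite{XX1}, and that an ideal class is a further invariant of self-similar sets with commensurable ratios \cite{XX2}. At the other extreme, Domat, Hoganson and Lyman \cite[Theorem 4.8]{DHL} proved that the unweighted Hamming spaces of finitely supported sequences over finite alphabets with at least two letters are all equivalent. Their proof uses an infinite supply of spare coordinates.

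For walks of finite length there are no spare coordinates, and already for complete graphs we meet the problem of changing base. Dodis, P\u{a}tra\c{s}cu and Thorup \cite{DPT} store $n$ ternary digits in $\lceil n\log_23\rceil$ bits so that a change of one digit alters $O(\log n)$ bits. Viola \cite{V} proved that reading a digit with $q$ bit probes requires $n/2^{O(q)}$ redundant bits. Related Lipschitz constructions are the encoders of Montanari and Mossel \cite{MM} and the bijection of Benjamini, Cohen and Shinkar between the cube and the Hamming ball \cite{BCS}.

Let $\lambda(G)$ be the spectral radius of $G$ and $h(G)=\log_2\lambda(G)$. Call a weight \emph{slow} if
$$
\inf_{i}\ \tau_{i+\lceil\log i\rceil}/\tau_i>0 .
$$
Examples are $i^{-a}$ for $a>1$ and $\exp(-i^a)$ for $0<a<1$. We prove the following results.
\begin{itemize}
\item The $N$ walks of length $n$ are equivalent to $\{0,\dots,N-1\}$ with the Hamming distance of binary expansions, with distortion independent of $n$ (Theorem \ref{finite}).
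\item For slow $\tau$, the space $(W(G),d_\tau)$ is equivalent to the cube $\{0,1\}^{\mathbb N}$ with weights $\tau_{\lceil m/h(G)\rceil}$. This sequence, up to bounded factors, is a complete invariant (Theorems \ref{rep} and \ref{class}).
\item For log-convex $\tau$, the spectral radius determines the class of $(W(G),d_\tau)$ if and only if $\tau$ is slow (Theorem \ref{sharp}). The threshold is thus $\tau_i=\exp(-i/\log i)$.
\end{itemize}
The second statement may be read as a Lipschitz analogue of Ornstein's classification of Bernoulli shifts by entropy \cite{O}.

The proofs are arranged as follows. In Section \ref{s2} we show that the distance obtained by cutting walks into code words and comparing these words is equivalent, through a suitable bijection, to the Hamming distance. This is the main new tool. It is a form of the Eilenberg swindle, run along the dyadic scales so that no extra coordinate is needed, and it was suggested by the positive equivalences of \cite{BW}. In Section \ref{s3} we combine it with state splitting \cite{LM} and with a pair of codes read in opposite directions, in the spirit of Parry's finite equivalence theorem \cite{P}. Section \ref{s4} deals with infinite walks. It uses overlapping blocks as in \cite{DPT} and, for the negative result, the module invariant of \cite{CP,FM,XX2}. Section \ref{s5} contains some applications.

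We now fix the notation. A \emph{graph} $G=(V,E)$ is finite, connected and non-directed, has at least two vertices and, as in \cite{AGSS}, has a loop at every vertex. Its shortest path distance is $d$. Its adjacency matrix $A$, which includes the loops, has spectral radius $\lambda=\lambda(G)\ge2$ and a positive eigenvector $r$ with $\sum_vr(v)^2=1$. By the Perron--Frobenius theorem there is $\theta<1$ such that
\begin{equation}\label{pf}
A^n(u,v)=\lambda^n r(u)r(v)\big(1+O(\theta^n)\big).
\end{equation}
We write $W_n(G)$ for the set of walks $(w(1),\dots,w(n))$, and $W_n(u,v)$ for those going from $u$ to $v$.

A \emph{weight} is a positive, nonincreasing, summable sequence; its normalization plays no role. For a weight $\sigma$, let $Q(\sigma)$ be $\{0,1\}^{\mathbb N}$ with the metric $\sum_m\sigma_m|x_m-x'_m|$. The Hamming distance is denoted by $\rho$, and nonnegative integers are identified with their binary expansions. Put $[N]=\{0,\dots,N-1\}$ and $Q_m=[2^m]$. On $W_n(G)$, the distances $\rho$ and $\sum_id(w(i),w'(i))$ agree up to the factor $\operatorname{diam}G$.

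We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The expression $a\pm\eta$ denotes a number within $\eta$ of $a$. Two metric spaces are \emph{equivalent}, written $\cong$, if there is a bi-Lipschitz bijection between them. Intervals of times consist of integers. General facts on Lipschitz and free spaces can be found in \cite{W}.

\section{The metric space of parsed walks}\label{s2}

When a walk is cut into code words from left to right, changing one edge may move many later cuts. Our purpose here is to show that a permutation of the walks removes this instability. All implicit constants in this section are absolute.

A \emph{layered graph} has disjoint finite sets of vertices $\Sigma_0,\dots,\Sigma_T$ and finitely many directed edges. Each edge has a \emph{time} $t\in\{1,\dots,T\}$ and goes from $\Sigma_{t-1}$ to $\Sigma_t$. Edges with the same endpoints are \emph{parallel}. A \emph{word} is a nonempty directed walk, regarded as a sequence of edges; it occupies a definite interval of times. Let $Y$ be the set of words $y=(y_1,\dots,y_T)$ of full length.

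\begin{definition}\label{code}
A code consists of a set $\Gamma$ of edges, some of which are called flat, and a set $\mathcal C$ of words, called unfinished, such that
\begin{itemize}
\item[(i)] $\Gamma$ contains at most $1/20$ of each parallel class and no edge of time $T$, and there is at most one flat edge of each time;
\item[(ii)] $\mathcal C$ is closed under nonempty prefixes and contains every word made of flat edges;
\item[(iii)] every word in $\mathcal C$ has all its edges in $\Gamma$, and at most three of them are not flat.
\end{itemize}
\end{definition}

A \emph{phrase} is a word outside $\mathcal C$ whose proper nonempty prefixes belong to $\mathcal C$. It has between one and four nonflat edges, and only its last edge can lie outside $\Gamma$. Every $y\in Y$ is uniquely a concatenation of phrases, whose last times are the \emph{cuts} of $y$. Let $d_{\mathcal C}(y,y')$ be the number of phrases that appear in exactly one of the two decompositions. Clearly
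\begin{equation}\label{cuts}
d_{\mathcal C}(y,y')\asymp\rho(y,y')+\#\{\text{cuts of exactly one of }y,y'\}.
\end{equation}
Fix in each parallel class an edge outside $\Gamma$, and call it an \emph{anchor}.

\begin{proposition}\label{shrink}
There is a bijection $\Phi:Y\to Y$ such that
$$
\rho(\Phi y,\Phi y')\asymp d_{\mathcal C}(y,y'),\qquad y,y'\in Y,
$$
and $\Phi y$ visits the same vertices as $y$. Moreover, for each prefix consisting of zero or more flat edges followed by an anchor, $\Phi$ permutes the walks with that prefix.
\end{proposition}

The cuts are unstable only along runs of edges of $\Gamma$, which we call bars of level $0$. For each $k\ge1$, the space $Y$ also contains bars of level $k$. These are copies of such runs in which about one cut in every $2^k$ times is written explicitly, so that the Hamming distance detects it. The proof turns level $k$ into level $k+1$, for all $k$ at once.

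\subsection{Bars and their trails}

Consider the nine \emph{signs} $\circ,\mathsf a,\mathsf b,\mathsf{ab},\mathsf c,\mathsf d,\mathsf{cd},\mathsf e,\mathsf s$, the first of which is called \emph{blank}. For each $\gamma\in\Gamma$ and each of these signs $x$, choose an edge $(\gamma,x)$ parallel to $\gamma$. If $\gamma$ is flat, take $(\gamma,\circ)=\gamma$. All the other chosen edges are to be distinct, outside $\Gamma$ and different from the anchors; Definition \ref{code}(i) leaves room for this. If $\gamma$ is not flat, write $\gamma=(\gamma,\natural)$ with a tenth sign $\natural$.

The edge $(\gamma,x)$ has \emph{track} $\gamma$ and sign $x$. Each remaining edge is its own track and has the sign $\sharp$. Thus $\Gamma$ consists of the flat edges and the edges of sign $\natural$. The tracks of the edges of $y$ form a walk $\bar y\in Y$. We will only change signs, never tracks.

For $s\le v$, cut $\bar y$ into phrases starting at time $s+1$. The intervals of those phrases that are contained in $(s,v]$ are the \emph{hidden phrases from $s$ to $v$}. They depend only on $\bar y|_{(s,v]}$. Put $L_0=\mathbb Z$, and for $k\ge1$ let $L_k$ be the set of odd multiples of $2^{k-1}$. A hidden phrase meeting $L_k$ has the \emph{$k$-signal} $(k,u,t)$, where $u$ is its first time in $L_k$ and $t$ is its last time.

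For a family $S$ of consecutive intervals, let $\nu_k(S)$ count those that meet $L_k$. Any interval containing three points of $L_k$ meets $L_l$ if $|k-l|\le1$. Hence
\begin{equation}\label{nu}
\nu_k(S)\le3\nu_l(S)+2,\qquad |k-l|\le1.
\end{equation}

A \emph{beacon} is an interval $[u,t]$ on which the signs read $\mathsf a\circ\dots\circ\mathsf b$, or $\mathsf{ab}$ if $u=t$. Its \emph{level} is the unique $k\ge1$ with $u\in L_k$. A \emph{starter} is defined in the same way with $\mathsf c,\mathsf d,\mathsf{cd}$. Here and below, strings of blanks may be empty. A \emph{segment} with \emph{origin} $s$ and \emph{end} $v$ is a word of one of the following types.
\begin{itemize}
\item Type $\mathsf N_0$: a word on $(s,v]$ with all its edges in $\Gamma$ and at least one sign $\natural$. Its \emph{marks} are the times of sign $\natural$.
\item Type $\mathsf N_k$, $k\ge1$: one or more beacons of level $k$, separated by blanks, the first ending at $s$ and the last at $v$. The beacons after the first must be exactly the intervals $[u,t]$ given by the $k$-signals $(k,u,t)$ from $s$ to $v$. Its marks are its beacons.
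\item Type $\mathsf A_k$, $k\ge1$: a starter of level $k$ ending at $s$, followed by blanks and by the sign $\mathsf e$ at time $v$.
\end{itemize}
Inspection of the signs shows that two segments of $y$ that meet have the same type, and that their union is a segment. So the maximal segments of $y$, called its \emph{bars}, are disjoint. The \emph{pieces} of $y$ are its bars, the single non-blank edges outside the bars, and the maximal remaining words, called \emph{gaps}. They have two properties.
\begin{itemize}
\item[(P1)] If $y$ and $y'$ agree on an interval that is a union of pieces in both, then they have the same pieces in it.
\item[(P2)] If $y'$ agrees with $y$ on a piece of $y$ and on the twelve pieces at either side (or on all of them, if there are fewer), then that piece is also a piece of $y'$.
\end{itemize}
The first is immediate. For the second, note that two equal or consecutive times of a segment lie in a segment with at most four non-blank times, and that at least every second piece contains a non-blank time.

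Let $\mathcal P(y)$ be the set of pieces of $y$, regarded as words, and put
$$
d_0(y,y')=\rho(\bar y,\bar y')+|\mathcal P(y)\triangle\mathcal P(y')|.
$$
The \emph{trail} $\Tr_j(\beta)$ of a segment $\beta$ is the set of $j$-signals from its origin to its end. For $e\in\{0,1\}$ define, with $\beta$ running over the bars of $y$,
$$
\mathcal N_e(y)=\bigcup_{k\ge e}\ \bigcup_{\beta\text{ of type }\mathsf N_k}\Tr_k(\beta),\qquad
\mathcal A_e(y)=\bigcup_{k\ge1}\ \bigcup_{\beta\text{ of type }\mathsf A_k}\Tr_{k-1+e}(\beta).
$$
If $\mathcal X$ is $\mathcal N_e$, $\mathcal A_e$ or $\mathcal N_e\cup\mathcal A_e$, we consider the metric
$$
d[\mathcal X](y,y')=d_0(y,y')+|\mathcal X(y)\triangle\mathcal X(y')|.
$$
Finally, obtain $y^*$ from $y$ by replacing each $\natural$ by $\circ$, and by tagging the first and last times of each bar of type $\mathsf N_0$ with ``begin'' and ``end''. The metric $d_*(y,y')=\rho(y^*,y'^*)$ does not depend on $\mathcal C$.

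\subsection{Comparison of the metrics}

\begin{lemma}\label{ends}
We have $d[\mathcal N_1]\asymp d_*$ and $d[\mathcal N_0]\asymp d_{\mathcal C}$.
\end{lemma}
\begin{proof}
All distances refer to a fixed pair $y,y'$. By (P2), $d_0\lesssim\rho$, and hence $d_*\lesssim\rho$. Suppose that $y^*$ and $y'^*$ agree on one of the windows in (P2). The window is the whole time range, or it contains a tag or a non-blank sign of $y^*$. In either case $y^*$ determines on it which times lie in bars of type $\mathsf N_0$, so $y$ and $y'$ agree there. Thus $d_0\lesssim d_*$.

Let $\Delta$ count the intervals that are beacons of exactly one of the two walks. Since $\mathcal N_1(y)$ lists all beacons except the first of each bar,
$$
|\mathcal N_1(y)\triangle\mathcal N_1(y')|=\Delta+O(d_0).
$$
Clearly $\Delta\le2d_*$. Also $d_*\lesssim d_0+\Delta$, since apart from beacons a piece contributes at most three tags or non-blank signs to $y^*$. This proves the first assertion.

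The origin of a bar of type $\mathsf N_0$ is $0$ or a cut. Hence the hidden phrases of these bars are exactly the phrases of $y$ that lie entirely in $\Gamma$. Let $\Delta_0$ count the intervals that carry such a phrase in exactly one of the walks. Then
$$
d[\mathcal N_0]=d[\mathcal N_1]+\Delta_0\asymp d_*+\Delta_0\lesssim d_{\mathcal C}.
$$
Conversely, a time at which $y,y'$ differ but $y^*,y'^*$ agree has the sign $\natural$ in just one walk. It lies in one of these $\Delta_0$ phrases, or in the unfinished last part of a bar that is not common to both walks. So $\rho\le d_*+4\Delta_0+3d_0$. The cuts differ at no more than $\rho+\Delta_0$ times, and \eqref{cuts} finishes the proof.
\end{proof}

\begin{lemma}\label{rename}
We have $d[\mathcal A_0]\asymp d[\mathcal A_1]$.
\end{lemma}
\begin{proof}
Let $y\ne y'$. Common bars contribute nothing, so consider only the bars of types $\mathsf A_k$ that are not common. Call a time special if it is the origin or the end of one of them, or if the tracks differ at it. There are $O(d_0)$ special times, and the hidden phrases containing them contribute $O(d_0)$ signals.

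Let $J$ be one of the $O(d_0)$ maximal intervals without special times. The hidden phrases of $y$ inside $J$ are consecutive and come from a single bar, of type $\mathsf A_k$, say. Those of $y'$ come from a bar of type $\mathsf A_{k'}$. Either family may be empty. If $k=k'$ and the two families have a common last time, they coincide after the first such time, since the tracks agree on $J$. In that case delete the common part and the phrases ending at that time.

The remaining families $S,S'$ have no signal in common, for either value of $e$. So $J$ contributes
$$
\nu_{k-1+e}(S)+\nu_{k'-1+e}(S')+O(1)
$$
to $|\mathcal A_e(y)\triangle\mathcal A_e(y')|$. As $S$ and $S'$ do not depend on $e$, it remains to apply \eqref{nu} and sum over $J$.
\end{proof}

\begin{lemma}\label{switch}
Let $e\in\{0,1\}$, let $\mathcal Y=\mathcal N_e\cup\mathcal A_e$, and let $\mathcal X$ be $\mathcal N_e$ or $\mathcal A_e$. There is a bijection $\Psi$ of $Y$ such that
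$$
d[\mathcal X](\Psi y,\Psi y')\asymp d[\mathcal Y](y,y').
$$
Both $\Psi$ and $\Psi^{-1}$ preserve tracks, and prefixes made of flat edges followed by an anchor.
\end{lemma}
\begin{proof}
For each $j\ge e$, the $j$-signals in $\mathcal Y$ come from the two types $\mathsf N_j$ and $\mathsf A_{j+1-e}$. Call the type that contributes to $\mathcal X$ the \emph{guest}, and the other one the \emph{host}. We will replace each long host by a guest with almost the same trail. To make room, each guest already placed in this way is shortened by one step, and the shortest one becomes a host.

\emph{Step 1. Cycles of words.} Let $\beta$ be a segment of the host type for $j$, and let $k$ be the index of the guest type, so that $|k-j|\le1$. We define the \emph{frame} and the \emph{room} of $\beta$. If $\beta$ has type $\mathsf A$, its frame is $\beta$, and its room consists of the times strictly between its origin and its end. If $\beta$ has type $\mathsf N$ and at least three marks, its frame is obtained by making blank all the marks except the first two and the last. Its room then consists of the times strictly between the second and the last mark. In the remaining case the room is empty.

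Let $(k,u_i,p_i)$, $1\le i\le m$, be the $k$-signals, in increasing order, of the hidden phrases of $\beta$ that lie in the room. Call $\beta$ \emph{long} if $m\ge3$. For long $\beta$ put $\beta_0=\beta$. For $1\le i\le m-2$, obtain $\beta_i$ by writing a guest in the room of the frame, as follows.
\begin{itemize}
\item For a guest of type $\mathsf N_k$, $k\ge1$, write the beacons $[u_i,p_i],\dots,[u_m,p_m]$.
\item For type $\mathsf A_k$, write the starter $[u_i,p_i]$, and $\mathsf e$ at $p_m$.
\item For type $\mathsf N_0$, write $\mathsf s$ at $p_i$ and $p_m$, and $\natural$ at all times between them whose track is not flat. Such a time exists, because a whole hidden phrase lies between them.
\end{itemize}
In each case the guest has origin $p_i$, so its hidden phrases are hidden phrases of $\beta$.

The word $\beta_i$ determines $\beta$ and $i$. Indeed, its first sign tells the type of the host, deleting the guest gives the frame, and the track determines the deleted marks. So $\beta_i\mapsto\beta_{i+1}$, with indices modulo $m-1$, defines a permutation $\psi$ of the set of words, all other words being fixed.

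\emph{Step 2. The bijection.} An \emph{occurrence} in $y$ is a union of consecutive pieces that equals some $\beta_i$. It has at most eleven pieces. Distinct occurrences are disjoint. For hosts of type $\mathsf A$, this holds because an occurrence begins with its only sign $\mathsf c$ or $\mathsf{cd}$, and ends with its only $\mathsf e$. For hosts of type $\mathsf N$, an occurrence is either one bar with at least three marks or, apart from inner gaps, a bar with two marks, a bar of type $\mathsf A$ and a bar with one mark, in this order. So any of its pieces determines it.

Replace an occurrence $\beta_i$ by $\beta_{i'}$. We claim that no segment crosses an end of its interval afterwards. For a host of type $\mathsf A$, this follows from the first and last signs. For type $\mathsf N_j$, $j\ge1$, a crossing segment would continue the first beacon to the left or the last beacon to the right. These beacons are unchanged, so a crossing segment would have existed before. For type $\mathsf N_0$, the first and last edges lie in segments of that type both before and after, and so the adjacent outer edges are not in $\Gamma$. This proves the claim. Since the two end times do not lie in gaps, the interval remains a union of pieces.

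By (P1), the pieces outside the interval are unchanged. By disjointness, so are all other occurrences. Hence applying $\psi$ to all the occurrences of $y$ defines a bijection $\Psi$. It preserves tracks. An occurrence has no sign $\sharp$ and is not entirely blank, so it does not meet a prefix of the stated kind.

\emph{Step 3. The estimate.} Call \emph{clusters} the occurrences and the pieces outside them. Whether a group of pieces is a cluster is decided by the eleven pieces at either side. Together with (P1), this shows that the number $\Delta$ of clusters of exactly one of $y,y'$ is comparable to $|\mathcal P(y)\triangle\mathcal P(y')|$. The map $\Psi$ acts on clusters by $\psi$, and so preserves $\Delta$. Thus $d_0(\Psi y,\Psi y')\asymp d_0(y,y')$.

The sets $\mathcal X(y)$ and $\mathcal Y(y)$ are disjoint unions of contributions $\mathcal X(\omega)$ and $\mathcal Y(\omega)$, each depending only on a cluster $\omega$. We claim that
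\begin{equation}\label{err}
|\mathcal Y(\omega)\triangle\mathcal X(\psi\omega)|=O(1).
\end{equation}
For a host $\beta$, only $O(1)$ elements of $\Tr_j(\beta)$ come from hidden phrases not contained in the room. If $\beta$ is not long, \eqref{nu} gives $|\Tr_j(\beta)|=O(1)$. This proves \eqref{err} for the clusters that are not occurrences.

If $\beta$ is long, let $T_i$ consist of its $j$-signals with last time in $(p_i,p_m]$. By \eqref{nu}, consecutive sets in the chain
$$
\mathcal Y(\beta_0)=\Tr_j(\beta)\supset T_1\supset T_2\supset\dots\supset T_{m-2}\supset\emptyset=\mathcal X(\beta_0)
$$
differ by $O(1)$ elements. For $1\le i\le m-2$, both $\mathcal X(\beta_i)$ and $\mathcal Y(\beta_i)$ differ from $T_i$ by $O(1)$ elements. This proves \eqref{err}.

The contributions of common clusters cancel, and therefore
$$
|\mathcal X(\Psi y)\triangle\mathcal X(\Psi y')|=|\mathcal Y(y)\triangle\mathcal Y(y')|+O(\Delta).
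$$
The result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{shrink}]
The three lemmas give the following chain of metrics on $Y$:
\begin{align*}
d_{\mathcal C}\asymp d[\mathcal N_0]&\cong d[\mathcal N_0\cup\mathcal A_0]\cong d[\mathcal A_0]\\
&\asymp d[\mathcal A_1]\cong d[\mathcal N_1\cup\mathcal A_1]\cong d[\mathcal N_1]\asymp d_*.
\end{align*}
Apply this also to the code $\mathcal C_0$ with the same $\Gamma$, flat edges and signs, whose unfinished words are just the flat words. Its cuts are the times of the nonflat edges, so $d_{\mathcal C_0}\asymp\rho$ by \eqref{cuts}. Since $d_*$ is the same for both codes, we obtain $\Phi$ by composition. Its other properties come from Lemma \ref{switch}.
\end{proof}

\section{Walks of finite length and binary expansions}\label{s3}

In this section we convert finite walks into binary words without losing space. To join such conversions later, we also need to control how the images are distributed in the cube.

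Consider a nonempty finite family whose members have \emph{positions} in $Q_m$. We call it \emph{$R$-spread} if the position of a uniformly chosen member can be coupled with a uniform point of $Q_m$ so that their distance is always at most $R$. The position of an integer is its residue modulo $2^m$.

\begin{lemma}\label{spread}
The following statements hold.
\begin{itemize}
\item[(i)] Being $R$-spread is preserved by disjoint unions and by deleting digits. The product of two $R$-spread families is $2R$-spread.
\item[(ii)] Between two $R$-spread families of equal size there is a bijection that moves positions by at most $2R$.
\item[(iii)] Suppose that the number of members at $x$ depends only on the highest digit at which $x$ differs from a fixed $z\in Q_m$, and that its maximum is at most $C$ times its minimum. Then the family is $R$-spread, with $R$ depending only on $C$.
\item[(iv)] The sets $[a]$ with $a\ge2^m$, and all intervals of at least $3\cdot2^m$ integers, are $R$-spread for an absolute $R$.
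\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by taking mixtures, images and products of couplings. For (ii), gluing the two couplings gives a multiple of a doubly stochastic matrix supported on pairs at distance at most $2R$. By Birkhoff's theorem, its support contains a permutation.

For (iii), an isometry of the cube allows us to assume $z=0$. The distribution is then uniform on each of the sets $S_0=\{0\}$ and $S_l=[2^{l-1},2^l)$, $1\le l\le m$. The mass of $S_0\cup\dots\cup S_l$ is within a factor $C$ of $2^{l-m}$. So the monotone coupling of the index $l$ with the index $l'$ of a uniform point satisfies $|l-l'|\le1+\log_2C$. Uniform points of $S_l$ and $S_{l'}$ can be coupled within distance $|l-l'|+1$ by sharing their lower digits.

Part (iii) applies with $C=2$ to every interval $[a,b)$ of length at least $2^m$ such that $2^m$ divides $a$ or $b$. An interval of length at least $3\cdot2^m$ is a disjoint union of two of these, which gives (iv).
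\end{proof}

From now on, implicit constants may depend on $G$.

\begin{proposition}\label{convert}
Let $n$ be large, $\emptyset\ne V_0\subset V$ and $W=\{w\in W_n(G):w(n)\in V_0\}$. There is a map $\pi:W\to Q_m$, with $2^m\le|W|$ and $2^m\asymp\lambda^n$, such that
$$
1+\rho(\pi w,\pi w')\asymp1+\rho(w,w').
$$
With the positions given by $\pi$, each family $\{w\in W:w(1)=u\}$ is $O(1)$-spread.
\end{proposition}
\begin{proof}
Let $L$ be a large integer, depending only on $G$, and put $q=\lambda^L$ and $\eta=10^{-3}$. In Steps 1--3 the implicit constants do not depend on $L$, and $o(1)$ refers to $L\to\infty$.

\emph{Step 1. Two layered graphs.} Write $n-1=l_1+\dots+l_T$ with $l_t\in\{L,L+1\}$, and let $H_t=A^{l_{t+1}+\dots+l_T}\one_{V_0}$. For $t<T$, the entries of $H_t$ are comparable by \eqref{pf}. Let $g_t$ be the power of $2$ with $10^5\le\min_uH_t(u)/g_t<2\cdot10^5$, and put
$$
n_t(u)=\Big\lfloor\frac{H_t(u)}{1.01\,g_t}\Big\rfloor,\qquad\Sigma_t=\{(u,i):u\in V,\ 1\le i\le n_t(u)\}.
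$$
Let $g_T=1$ and let $\Sigma_T$ be a single vertex. Then $|\Sigma_t|=O(1)$, and $q_t=g_{t-1}/g_t$ is a power of $2$ with $q_t\asymp q$.

For $t<T$, divide the walks of $l_t$ steps from $u$ to $v$ into $n_{t-1}(u)$ parts whose sizes differ by at most one. Join $(u,i)\in\Sigma_{t-1}$ to every $(v,i')\in\Sigma_t$ by one edge for each walk in part $i$. For $t=T$, do the same with the walks from $u$ to $V_0$. This is the \emph{first} layered graph. Its walks of full length correspond bijectively to $W$, and the two Hamming distances are comparable once $L$ is fixed. Let $A_t$ be the matrix counting its edges of time $t$, and put $\widehat H_t=A_{t+1}\cdots A_T\one$.

For $1\le t<T$, let $\mu_t$ be the probability vector proportional to $r(v)H_t(v)$. By \eqref{pf},
$$
A^{l_t}(u,v)=(1+o(1))\,H_{t-1}(u)\,\mu_t(v)/H_t(v).
$$
Choose an integer row vector $b_t$ with sum $q_t$ and $b_t(v,i')=q_t\mu_t(v)/n_t(v)\pm1$, and put $b_T=(q_T)$. Then
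\begin{equation}\label{close}
\begin{aligned}
\widehat H_t(\alpha)&=(1.01\pm\eta)\,g_t&&(0\le t<T),\\
A_t(\alpha,\alpha')&=(1\pm\eta)\,b_t(\alpha')&&(1\le t<T),
\end{aligned}
\end{equation}
and $A_T=\widehat H_{T-1}$. The entries of $p_t=b_t/q_t$ are $\asymp1$. The \emph{second} layered graph has the same vertices, and its edges of time $t$ are counted by the matrix $B_t$ with all rows equal to $b_t$.

\emph{Step 2. The numbers of unfinished words.} For $s<T$ and $\alpha\in\Sigma_s$ there are integers $x_t$ such that
$$
\widehat H_s(\alpha)-g_s=\sum_{t>s}x_tg_t,\quad x_{s+1}=(0.01\pm2\eta)q_{s+1},\quad x_t\asymp q^{3/2}\ \ (t\ge s+2).
$$
Indeed, first subtract $\lceil q^{3/2}\rceil\sum_{t\ge s+2}g_t=O(q^{1/2}g_{s+1})$, and then expand the remainder greedily. The expansion is exact because $g_T=1$. Let row $\alpha$ of the $\Sigma_s\times\Sigma_t$ matrix $U_{s,t}$ be an integer vector with sum $x_t$ whose entries are within $1$ of those of $x_tp_t$. With $U_{s,s}=I$, we have $\sum_{t\ge s}g_tU_{s,t}\one=\widehat H_s$ for all $s\le T$. Put $K_{s,s}=I$ and, for $s<t$,
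\begin{equation}\label{FK}
F_{s,t}=A_{s+1}U_{s+1,t}-U_{s,t},\qquad K_{s,t}=K_{s,t-1}B_t-F_{s,t}.
\end{equation}
Since $A_{s+1}\widehat H_{s+1}=\widehat H_s$, we get $\sum_{t>s}g_tF_{s,t}\one=g_s\one$. By induction on $t$,
\begin{equation}\label{kraft}
g_tK_{s,t}\one=\sum_{t'>t}g_{t'}F_{s,t'}\one\qquad(s<T,\ s\le t\le T).
\end{equation}
In particular $K_{s,T}=0$ for $s<T$, as this matrix has one column.

For $t<T$, \eqref{close} shows that $K_{t-1,t}=B_t-A_t+U_{t-1,t}$ has entries $(0.01\pm4\eta)b_t(\alpha')$. Now let $s+2\le t<T$. For $t'>t$ the entries of $F_{s,t'}\one$ are $\asymp q^{5/2}$, so those of $K_{s,t}\one$ are $\asymp q^{3/2}$ by \eqref{kraft}. The rows of $U_{s,t}$ and $U_{s+1,t}$ are proportional to $p_t$ up to rounding. Hence \eqref{FK} gives, entrywise,
$$
F_{s,t}=(F_{s,t}\one)p_t+O(q),\qquad K_{s,t}=(K_{s,t}\one)p_t+O(q).
$$
So all entries of $K_{s,t}$, like those of $U_{s,t}$, are $\asymp q^{3/2}$.

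\emph{Step 3. Two codes.} Choose vertices $o_t\in\Sigma_t$. In the second graph, let $\Gamma$ contain $\lfloor b_t(\alpha')/20\rfloor$ edges of each parallel class ending at $\alpha'\in\Sigma_t$, $t<T$. Declare one of them from $o_{t-1}$ to $o_t$ to be flat. For each $\alpha\in\Sigma_s$ we choose the unfinished words starting at $\alpha$, so that exactly $K_{s,t}(\alpha,\alpha')$ of them end at $\alpha'\in\Sigma_t$, $s<t<T$.

For $t=s+1$, choose the required number of edges in $\Gamma$, including the flat edge if $\alpha=o_s$. Call those ending at $o_t$ \emph{twigs}, and call one twig, the flat one if possible, the \emph{spine}. For $t\ge s+2$, the twigs are all the extensions of the previous spine by an edge of $\Gamma$ ending at $o_t$. The new spine is its extension by the flat edge. There are always $\asymp q$ twigs. So there are $\asymp q^2$ extensions of the previous twigs by an edge of $\Gamma$ ending at a given $\alpha'$. Choose among them the required $\asymp q^{3/2}$ words, including all new twigs if $\alpha'=o_t$.

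Only the first and the last two edges of a chosen word can be nonflat, and every flat word is a spine. We have thus obtained a code $\mathcal C_2$. Its phrases from $\Sigma_s$ to $\Sigma_t$ are counted by $K_{s,t-1}B_t-K_{s,t}=F_{s,t}$.

We read the first graph backwards. Add a vertex before $\Sigma_0$, joined to each vertex of $\Sigma_0$ by one edge, which is not put in $\Gamma$. The same construction, now with flat edges at all times $1,\dots,T$, gives a code $\mathcal C_1$ with $U_{s,t}(\alpha,\alpha')$ unfinished words going back from $\alpha'\in\Sigma_t$ to $\alpha\in\Sigma_s$, for $0\le s<t\le T$. Its phrases between $\Sigma_s$ and $\Sigma_t$ are counted by $A_{s+1}U_{s+1,t}-U_{s,t}$, which is again $F_{s,t}$. Fix a bijection between these phrases and those of $\mathcal C_2$ that preserves both endpoints. The remaining phrases of $\mathcal C_1$ contain one of the added edges, and we call them \emph{heads}.

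\emph{Step 4. The map.} Fix $L$, and let $\Phi_1,\Phi_2$ be given by Proposition \ref{shrink}. Regard $w\in W$ as a walk in the first graph. Then $\Phi_1^{-1}w$ consists of a head $\xi$, ending at some $\alpha'\in\Sigma_t$, followed by other phrases. Replace the latter by the corresponding phrases of $\mathcal C_2$. Replace $\xi$ by $t-1$ flat edges and the anchor from $o_{t-1}$ to $\alpha'$, or by nothing if $t=0$. Finally apply $\Phi_2$, and call the result $y(w)$.

The replacements change the number of non-common phrases of two walks by at most two. Hence
$$
1+\rho(y(w),y(w'))\asymp1+\rho(w,w').
$$
For a fixed head $\xi$, the part of $y(w)$ after time $t$ runs exactly once through all the walks from $\alpha'$ to $\Sigma_T$.

In the second graph, label the edges leaving each vertex of $\Sigma_{t'-1}$ by $[q_{t'}]$, so that the label determines the terminal vertex and flat edges have label $0$. This is possible because $B_{t'}$ has equal rows. Concatenating the binary labels of $y(w)$ after time $t$ gives an integer $x\in[g_t]$. Put $2^m=g_0$ and
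$$
\pi(w)=(x+g_t)\bmod2^m.
$$
This differs in $O(1)$ digits from the concatenation of all the labels of $y(w)$, which proves the metric estimate.

The head determines $w(1)$. A head with $t=0$ covers $Q_m$ once, and a head with $t\ge1$ covers $[g_t,2g_t)$ once. For each first vertex there are $O(1)$ heads for each $t$, and at least one for $t=0$. So Lemma \ref{spread}(iii) applies.
\end{proof}

\begin{theorem}\label{finite}
For every graph $G$ there is a constant $C$ with the following property. For every $n$ there is a bijection $\Phi:W_n(G)\to[N]$, $N=|W_n(G)|$, such that
$$
C^{-1}\rho(w,w')\le\rho(\Phi w,\Phi w')\le C\rho(w,w'),\qquad w,w'\in W_n(G).
$$
\end{theorem}
\begin{proof}
For bounded $n$ any bijection works. Otherwise apply Proposition \ref{convert} with $V_0=V$. Both $W_n(G)$ and $[N]$ are $O(1)$-spread in $Q_m$, and the elements of $[N]$ have at most $m+O(1)$ digits. Lemma \ref{spread}(ii) gives a bijection with $\rho(\Phi w,\pi w)=O(1)$. Thus $1+\rho(\Phi w,\Phi w')\asymp1+\rho(w,w')$. The terms $1$ can be dropped, since distinct points have distance at least $1$.
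\end{proof}

\begin{lemma}\label{bridges}
Let $n$ be large and let $\pi$ be the map of Proposition \ref{convert} for $V_0=V$. Then every $W_n(u,v)$ is $O(1)$-spread.
\end{lemma}
\begin{proof}
Call two sets of walks near if their uniform distributions can be coupled within distance $O(1)$. Proposition \ref{convert} with $V_0=\{v\}$ shows that $W_n(u,v)$ is near $W_n(u',v)$. Reversing the walks, $W_n(u',v)$ is near $W_n(u',v')$. Gluing these couplings and taking a mixture over $u',v'$, we find that $W_n(u,v)$ is near $W_n(G)$, which is $O(1)$-spread.
\end{proof}

\section{Representation and classification of the spaces of walks}\label{s4}

We now turn to infinite walks. We divide them into blocks on which the weight is almost constant, and apply the previous section to each block. The number of possibilities for a block is not a power of $2$, and the discrepancy has to be passed to the next block. Slowness ensures that the resulting rounding errors are summable. Implicit constants may now depend on the weights as well.

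\subsection{Slow weights}

\begin{theorem}\label{rep}
Let $\tau$ be a slow weight, let $G$ be a graph, and put $\sigma_m=\tau_{\lceil m/h(G)\rceil}$. Then $(W(G),d_\tau)\cong Q(\sigma)$.
\end{theorem}
\begin{proof}
\emph{Step 1. Blocks.} Let $K$ and then $t_1$ be large, and put $t_0=0$. Let $t_{j+1}$ be the least integer $t\ge t_j+K\log t_j$ with $\tau_t\le\tau_{t_j}/2$. By slowness, $\omega_j=\tau_{t_j}$ satisfies $\omega_j\lesssim\omega_{j+1}\le\omega_j/2$. Put
$$
n_j=t_j-t_{j-1},\qquad m_0=0,\qquad m_j=\lfloor h(G)(t_{j-1}+t_j)/2\rfloor.
$$
Then $\tau\asymp\omega_j$ on the block $(t_{j-1},t_j]$, and $\sigma\asymp\omega_j$ on the block $(m_{j-1},m_j]$.

Let $X_0$ consist of the empty sequence, and let $X_{2j-1}=\{0,1\}^{m_j}$ and $X_{2j}=W_{t_j}(G)$. The \emph{type} of a walk is its last vertex. The other sequences have type $*$, and we put $r(*)=1$. Define real numbers $a_i$ by
$$
a_1\cdots a_{2j-1}=2^{m_j},\qquad a_1\cdots a_{2j}=\lambda^{t_j-1}\sum_{v\in V}r(v),
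$$
so that $a_{2j-1}\asymp a_{2j}\asymp\lambda^{n_j/2}$. For $p\in X_i$ of type $u$, let $E(p,v)$ be the set of its extensions of type $v$ in $X_{i+2}$. By \eqref{pf},
\begin{equation}\label{ext}
|E(p,v)|=(1\pm\varepsilon_i)\,r(u)\,a_{i+1}a_{i+2}\,r(v),
\end{equation}
where $\varepsilon_{2j-2}=O(\theta^{n_j})$ and $\varepsilon_{2j-1}=0$. The constants in these estimates for $a_i$ and $\varepsilon_i$ depend only on $G$. Since $n_{j+1}\ge K\log t_j$, the choice of $K$ and $t_1$ makes $\sum_i(\varepsilon_i+1/a_{i+1})$ as small as we wish.

Fix a small $\delta>0$ depending only on $G$, and let $C_i$ be the largest cube with $|C_i|\le\delta a_i$. Each element of $X_{i+2}$ gets a position in $C_{i+1}\times C_{i+2}$, computed from its last block. For a binary block we delete $O(1)$ digits. For a block of a walk we first apply the map $\pi$ of Lemma \ref{bridges}, and then delete $O(1)$ digits. Every $E(p,v)$ is then $O(1)$-spread.

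\emph{Step 2. A common tree.} We construct a tree with levels $X_0,X_1,\dots$ in which the grandchildren of $p\in X_i$ are its extensions in $X_{i+2}$. If $p$ has type $u$, its children of type $v$ will be numbered by a set $[b(p,v)]$, where
\begin{equation}\label{ratio}
e^{-\kappa_i}\le\frac{b(p,v)}{r(u)\,a_{i+1}\,r(v)}\le e^{\kappa_i},\qquad\kappa_i\le1.
\end{equation}
For $p'\in X_{i+1}$, let $z(p')\in C_{i+1}$ be its number modulo $|C_{i+1}|$. We also require that the position of each $p''\in X_{i+2}$ with parent $p'$ be within $O(1)$ of $(z(p'),z(p''))$.

Number $X_1$ arbitrarily, with $\kappa_0=0$. Suppose that the tree is built up to level $i+1$, and fix $p\in X_i$ and a type $v'$ of level $i+2$. We distribute $E(p,v')$ among the children of $p$. Put $S=\sum_vb(p,v)r(v)$. The ideal share of a child of type $v$ is $|E(p,v')|\,r(v)/S$, and these shares add up to $|E(p,v')|$.

First round the total share of each type to an integer, keeping the sum. Consider a type with $b$ children, and write its total as $bk+y$ with integers $k,y$ and $|y|\le b/2$. Choose integers $y_+,y_-$ with $y_+-y_-=y$ and $\min(y_+,y_-)=\lceil b/8\rceil$. Give the share $k+1$ to the first $y_+$ children, $k-1$ to the next $y_-$, and $k$ to the rest. Each of the three groups has at least $b/8$ members. Denote the share of the child $p'$ by $b(p',v')$.

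These shares are within $3$ of the ideal ones. Since $\sum_vr(v)^2=1$, the ratio $S/(r(u)a_{i+1})$ lies between $e^{-\kappa_i}$ and $e^{\kappa_i}$. Together with \eqref{ext}, this gives \eqref{ratio} at the next level, with
$$
\kappa_{i+1}=\kappa_i+O(\varepsilon_i+1/a_{i+2}).
$$
The constant depends only on $G$, so $\kappa_{i+1}\le1$ by Step 1.

Consider the pairs $(p',x)$, where $p'$ is a child of $p$ and $x\in[b(p',v')]$, with positions $(z(p'),x\bmod|C_{i+2}|)$. They form a disjoint union of products of two intervals. For small $\delta$, \eqref{ratio} shows that these intervals have lengths at least $3|C_{i+1}|$ and $3|C_{i+2}|$. By Lemma \ref{spread}, the pairs can be matched with $E(p,v')$ so that positions move by $O(1)$. The element matched with $(p',x)$ gets the parent $p'$ and the number $x$. This completes the induction.

\emph{Step 3. Distances.} The infinite branches of the tree correspond bijectively to $W(G)$ through the even levels, and to $\{0,1\}^{\mathbb N}$ through the odd levels. Let two branches $(p_i)$ and $(p'_i)$ first differ at level $i_0$. Let $\rho_i$ be the Hamming distance between the last blocks of $p_i$ and $p'_i$. Put $\zeta_i=\rho(z(p_i),z(p'_i))$ and $\zeta_0=0$. By construction,
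$$
1+\rho_i\asymp1+\zeta_{i-1}+\zeta_i;
$$
for $i=1$ this holds because $X_1$ is a fixed finite set.

The distance between the two walks is comparable to the sum of $\omega_{\lceil i/2\rceil}\rho_i$ over the even $i\ge i_0$. The first of these $\rho_i$ is at least $1$, and the $\omega_j$ decrease geometrically, so we may replace each $\rho_i$ by $1+\rho_i$. The distance is therefore comparable to
$$
\sum_{i\ge i_0}\omega_{\lceil i/2\rceil}(1+\zeta_i).
$$
The same argument with odd $i$ gives the same expression for the distance in $Q(\sigma)$.
\end{proof}

\begin{theorem}\label{class}
Let $\tau,\tau'$ be slow weights and let $G,G'$ be graphs. Then
$$
(W(G),d_\tau)\cong(W(G'),d_{\tau'})\quad\Longleftrightarrow\quad\tau_{\lceil m/h(G)\rceil}\asymp\tau'_{\lceil m/h(G')\rceil}.
$$
In particular, for a fixed slow weight there are two possibilities.
\begin{itemize}
\item[(i)] If $\inf_i\tau_{2i}/\tau_i>0$, all graphs have equivalent spaces of walks.
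\item[(ii)] Otherwise, $(W(G),d_\tau)\cong(W(G'),d_\tau)$ if and only if $\lambda(G)=\lambda(G')$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{rep}, the first statement follows once we show that $Q(\sigma)\cong Q(\sigma')$ implies $\sigma\asymp\sigma'$. Identify two points of $Q(\sigma)$ if a finite chain with steps of length at most $\varepsilon$ joins them. This happens exactly when they agree at all $m$ with $\sigma_m>\varepsilon$. So there are $2^{\#\{m:\sigma_m>\varepsilon\}}$ classes, and a $C$-Lipschitz surjection onto $Q(\sigma')$ gives
$$
\#\{m:\sigma'_m>C\varepsilon\}\le\#\{m:\sigma_m>\varepsilon\}.
$$
Taking $\varepsilon=\sigma_k$ yields $\sigma'_k\le C\sigma_k$. The reverse inequality follows by symmetry.

Statement (i) is now clear. If $h(G)<h(G')$ and the spaces are equivalent, take $m=\lfloor i\,h(G')\rfloor$. We obtain $\tau_{\lceil\gamma i\rceil}\gtrsim\tau_i$ for some $\gamma>1$, and by iteration $\tau_{2i}\gtrsim\tau_i$. This proves (ii).
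\end{proof}

\subsection{Sharpness of the decay condition}

A weight is \emph{log-convex} if the numbers $\ell_i=\log(\tau_i/\tau_{i+1})$ are nonincreasing. They are then positive, by summability.

\begin{theorem}\label{sharp}
For a log-convex weight $\tau$, the following are equivalent.
\begin{itemize}
\item[(i)] The weight $\tau$ is slow.
\item[(ii)] Graphs with equal spectral radius have equivalent spaces of walks.
\item[(iii)] The complete bipartite graphs $K_{1,8}$ and $K_{2,4}$, with loops added, have equivalent spaces of walks.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{rep} gives (i)$\Rightarrow$(ii). Both graphs in (iii) have spectral radius $\lambda=1+2\sqrt2$, so (ii)$\Rightarrow$(iii).

Assume (iii), and let $\Phi:W(K_{1,8})\to W(K_{2,4})$ be a bi-Lipschitz bijection. Rescale the positive eigenvectors $r,r'$ of the two graphs so that $r$ takes the values $1,2\sqrt2$ and $r'$ takes the values $1,\sqrt2$. Let $M,M'$ be the $\mathbb Z[\lambda,\lambda^{-1}]$-modules generated by these values. We have $\sqrt2M'\subset M'$. On the other hand, $\lambda^{-1}=(2\sqrt2-1)/7$, so
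$$
1\in M\subset\mathbb Z[1/7]+2\sqrt2\,\mathbb Z[1/7],
$$
and $\sqrt2\notin M$. Hence there is no real $c$ with $cM=M'$.

A cylinder of depth $t$ is a nonempty set of walks obtained by prescribing the first $t$ vertices. If the last of them is $v$, give it the mass $\lambda^{-t}r(v)$, or $\lambda^{-t}r'(v)$ in the second graph. This defines measures $\mu,\mu'$.

Both graphs have diameter $2$. So two walks $w,w'$ that agree up to time $s$ are joined by a finite chain with steps of length at most $4\tau_s$. Indeed, use walks that follow $w'$ up to time $k$ and $w$ from time $k+2$ on, for $k=s,s+1,\dots$, and jump to $w'$ when $k$ is large. Fix $n$ and put $D=2+\lceil C/\ell_n\rceil$, where $e^C$ exceeds four times the Lipschitz constants of $\Phi$ and $\Phi^{-1}$. If $t+D\le n$, then $\tau_t\ge e^C\tau_{t+D}$. Hence $\Phi$ and $\Phi^{-1}$ map each cylinder of depth $t+D$ into a cylinder of depth $t$.

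Let $Z$ be a cylinder of depth $t$, with $D<t\le n-D$. Then $\Phi Z$ lies in a cylinder of depth $t-D$, and is a union of at most $81^D$ cylinders of depth $t+D$. So
$$
J(Z):=\frac{\mu'(\Phi Z)}{\mu(Z)}=\frac{a+b\sqrt2}{\lambda^Dr(v)}
$$
with integers $0\le a,b\le81^D$. Over all these depths, $J$ takes at most $2(81^D+1)^2$ values.

Suppose that $t\le n-4D$ and that $J$ has a constant value $c$ on the subcylinders of $Z$ of depth $t+3D$. Every vertex is the last vertex of one of them, so $cM\subset M'$. The set $\Phi Z$ contains cylinders of depth $t+2D$ with every last vertex, and their preimages are unions of those subcylinders. So $M'\subset cM$, which is impossible. As $J(Z)$ is a weighted mean of the values on these subcylinders, one of them has a strictly larger value.

Starting at depth $D+1$ and iterating, we find at least $n/(3D)-1$ distinct values of $J$. Therefore $n\le e^{O(D)}$, that is, $\ell_n=O(1/\log n)$. Since $\tau_n/\tau_{n+k}\le e^{k\ell_n}$, the weight is slow.
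\end{proof}

\begin{remark}
For $\tau_i=\exp(-i/(\log i)^b)$, $b\ge0$, suitably modified for small $i$, the two graphs in (iii) have equivalent spaces of walks exactly when $b\ge1$. We do not give a complete list of invariants for weights that are not slow.
\end{remark}

\section{Applications: change of base and Lipschitz duality}\label{s5}

We finish with some consequences of the previous results. Applied to a complete graph, Theorem \ref{finite} gives a change of base with no loss of space and bounded distortion.

\begin{corollary}
For each $k\ge2$, the Hamming space $\{0,\dots,k-1\}^n$ embeds into $\{0,1\}^{\lceil n\log_2k\rceil}$ with distortion bounded independently of $n$.
\end{corollary}

Thus the $O(\log n)$ bits altered by an update in \cite{DPT} can be reduced to $O(1)$. This concerns the bits that change, and not the bits that must be read to compute the map. For $k=3$, the lower bound of \cite{V} shows that recovering a digit still needs $\Omega(\log n)$ bit probes in the worst case.

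\begin{remark}
The proofs of Proposition \ref{convert} and Theorem \ref{finite} do not need the symmetry of $A$. They hold for every primitive $0$--$1$ matrix of order at least two, with the left eigenvector in the definition of $\mu_t$. So $\lfloor\log_2N\rfloor$ bits can be encoded in the $N$ admissible words of any given length by a map of bounded distortion. If a corrupted word is decoded to a nearest encoded word, then $k$ symbol errors produce $O(k)$ bit errors, independently of the length.
\end{remark}

Bi-Lipschitz bijections induce linear isomorphisms of Lipschitz spaces and of free spaces \cite{W}. Also, $Q(\sigma)$ is a group with an invariant metric. Theorem \ref{rep} therefore gives the following description.

\begin{corollary}
Let $\tau$ be slow and $\sigma_m=\tau_{\lceil m/h(G)\rceil}$.
\begin{itemize}
\item[(i)] The Banach spaces $\operatorname{Lip}_0(W(G),\mathbb R)$ and $\mathcal F(W(G))$ are isomorphic to $\operatorname{Lip}_0(Q(\sigma),\mathbb R)$ and $\mathcal F(Q(\sigma))$, respectively.
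\item[(ii)] The set $W(G)$ carries an abelian group structure with an invariant metric comparable to $d_\tau$. In particular, any walk can be sent to any other by a bijection of $W(G)$ whose distortion depends only on $G$ and $\tau$.
\end{itemize}
\end{corollary}

In the same way, the proximities of \cite{AGSS} that are defined on complete walks and dominated by $d_\tau$ correspond to the functions of two binary sequences dominated by the metric of $Q(\sigma)$. For slow weights, every Lipschitz extension problem on a space of walks is, up to a constant factor, the same problem on a weighted cube.

\end{document}
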